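\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,cite}
\usepackage[margin=1.1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem*{assertion}{Assertion Z}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\A}{\mathcal{A}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cx}{\mathbb{C}}

\begin{document}
\title{\bf A short proof of a corrected $Z$-eigenvalue localization theorem
for tensors and its applications}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
The $Z$-eigenvalue localization theorem of Zhao (arXiv:1704.03707, Theorem 4)
is true in dimension $n=2$, but we show that it is false as stated for every
order $m\ge2$ and every dimension $n\ge3$. Moving one union inside an
intersection corrects it. We prove the corrected theorem for all real tensors in
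a few lines, and compare it with the earlier localization sets by means of one
identity. The corrected set is exactly the disc whose radius is Zhao's bound for
the $Z$-spectral radius. Hence that bound is valid, and it holds for every real
tensor that has a $Z$-eigenvalue.

\medskip
\noindent{\bf Keywords:} $Z$-eigenvalue; localization set; $Z$-spectral radius;
counterexample.

\section{Introduction}

Fix integers $m,n\ge2$ and put $N=\{1,\dots,n\}$. Let $\R^{[m,n]}$ be the space
of real tensors $\A=(a_{i_1\cdots i_m})$ of order $m$ whose indices run over
$N$. A tensor is nonnegative if all its entries are, and symmetric if permuting
the indices of an entry does not change it. Following Qi \cite{qi} and Lim
\cite{lim}, a real number $\lambda$ is a $Z$-eigenvalue of $\A$ if some
$x\in\R^n$ with $x^Tx=1$ satisfies
\begin{equation}\label{eig}
\lambda x_i=\sum_{i_2,\dots,i_m\in N}a_{ii_2\cdots i_m}x_{i_2}\cdots x_{i_m}
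\qquad(i\in N).
\end{equation}
We write $\sigma(\A)$ for the set of $Z$-eigenvalues. When it is nonempty, the
$Z$-spectral radius is $\varrho(\A)=\sup\{|\lambda|:\lambda\in\sigma(\A)\}$.

The sets considered here are built from the row sums
\[
r_i^{\Delta_j}=\sum_{j\in\{i_2,\dots,i_m\}}|a_{ii_2\cdots i_m}|,\qquad
r_i^{\overline\Delta_j}=\sum_{j\notin\{i_2,\dots,i_m\}}|a_{ii_2\cdots i_m}|,
\qquad R_i=r_i^{\Delta_j}+r_i^{\overline\Delta_j},
\]
where the summation is over $(i_2,\dots,i_m)\in N^{m-1}$. Wang, Zhou and
Caccetta found a set of Ger\v{s}gorin type and a set of Brauer type.

\begin{thm}[{\cite[Theorems 3.1 and 3.2]{wzc}}]\label{t:wzc}
For $\A\in\R^{[m,n]}$, the set $\sigma(\A)$ is contained both in
\[
\K(\A)=\bigcup_{i\in N}\K_i,\qquad \K_i=\{z\in\Cx:|z|\le R_i\},
\]
and in
\[
\Lc(\A)=\bigcup_{i\in N}\bigcap_{j\ne i}
\big\{z\in\Cx:(|z|-R_i+|a_{ij\cdots j}|)\,|z|\le|a_{ij\cdots j}|R_j\big\}.
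\]
\end{thm}

Zhao improved both by splitting the $i$th row according to whether $j$ occurs.

\begin{thm}[\cite{zhaoJIA}]\label{t:psi}
For $\A\in\R^{[m,n]}$ one has
$\sigma(\A)\subseteq\Psi(\A)\subseteq\Lc(\A)\subseteq\K(\A)$, where
\[
\Psi(\A)=\bigcup_{i\in N}\bigcap_{j\ne i}\Psi_{i,j},\qquad
\Psi_{i,j}=\big\{z\in\Cx:(|z|-r_i^{\overline\Delta_j})\,|z|
\le r_i^{\Delta_j}R_j\big\}.
\]
\end{thm}

In \cite{zhao}, Zhao split the $j$th row as well and introduced, for $i\neq j$,
\begin{align*}
\hat\Omega_{i,j}&=\big\{z\in\Cx:|z|<r_i^{\overline\Delta_j},\
|z|<r_j^{\Delta_j}\big\},\\
\tilde\Omega_{i,j}&=\big\{z\in\Cx:
(|z|-r_i^{\overline\Delta_j})(|z|-r_j^{\Delta_j})
\le r_i^{\Delta_j}r_j^{\overline\Delta_j}\big\}.
\end{align*}
The main theorem of that paper is the following assertion.

\begin{assertion}[{\cite[Theorem 4]{zhao}}]
For $\A\in\R^{[m,n]}$,
\[
\sigma(\A)\subseteq\Omega(\A)=
\Big(\bigcup_{i\in N}\bigcap_{j\ne i}\hat\Omega_{i,j}\Big)\cup
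\Big(\bigcup_{i\in N}\bigcap_{j\ne i}(\tilde\Omega_{i,j}\cap\K_i)\Big).
\]
\end{assertion}

Assertion Z cannot be proved as it stands, because it is false for $n\ge3$
(Theorem \ref{t:false}). The argument in \cite{zhao} places an eigenvalue, for
each $j$, in one of the two sets $\hat\Omega_{i,j}$ and $\tilde\Omega_{i,j}$. It
then assumes that the same alternative occurs for all $j$, which need not
happen.

Our aim is a short proof of the statement in which the alternative may depend on
$j$ (Theorem \ref{t:main}). For $n=2$ this is Assertion Z itself. For every $n$
it yields the comparison theorems and the spectral radius bound of \cite{zhao}
without loss (Theorems \ref{t:comp} and \ref{t:disc}, Remark \ref{r:radii}). We
know of no earlier correction of Assertion Z.

The two row estimates with which our proof begins are Zhao's
\cite[(2) and (3)]{zhao}; we derive them again below. Pairing a largest
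coordinate of an eigenvector with a second coordinate is the classical device
behind the matrix theorems of Brauer \cite{brauer} and of Dashnic and
Zusmanovich (see \cite{ckv}). Unions of two alternatives for a single pair of
indices also occur in \cite[Theorem 3.3]{wzc} and \cite[Theorem 2.1]{zhao2},
with other row splittings and with no intersection over $j$.

\section{Main results}

This section contains the corrected theorem, its comparison with Theorems
\ref{t:wzc} and \ref{t:psi}, and the counterexamples. Whenever an ordered pair
$(i,j)$ with $i\ne j$ is under discussion, we abbreviate
\[
\alpha=r_i^{\overline\Delta_j},\qquad \beta=r_i^{\Delta_j},\qquad
\gamma=r_j^{\overline\Delta_j},\qquad \delta=r_j^{\Delta_j}.
\]
These numbers are nonnegative, $R_i=\alpha+\beta$ and $R_j=\gamma+\delta$. In
particular $\hat\Omega_{i,j}\subseteq\K_i$.

\begin{thm}\label{t:main}
For every $\A\in\R^{[m,n]}$,
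\[
\sigma(\A)\subseteq\Omega^*(\A)=\bigcup_{i\in N}\bigcap_{j\ne i}\Omega^*_{i,j},
\qquad\text{where}\quad
\Omega^*_{i,j}=\hat\Omega_{i,j}\cup(\tilde\Omega_{i,j}\cap\K_i).
\]
\end{thm}

\begin{proof}
Let $\lambda$ and a unit vector $x$ satisfy \eqref{eig}. Choose $i$ with $|x_i|$
largest, take any $j\ne i$, and put $s=|\lambda|$ and $q=|x_j|/|x_i|\in[0,1]$.
All coordinates have modulus at most $1$, so $|x_{i_2}\cdots x_{i_m}|$ is at
most $|x_i|$, and is at most $|x_j|$ if $j\in\{i_2,\dots,i_m\}$. Rows $i$ and
$j$ of \eqref{eig}, divided by $|x_i|$, therefore give
\[
s-\alpha\le\beta q,\qquad q(s-\delta)\le\gamma .
\]
The first inequality shows that $\lambda\in\K_i$. Suppose that
$\lambda\notin\tilde\Omega_{i,j}$, that is,
$(s-\alpha)(s-\delta)>\beta\gamma\ge0$. The two factors on the left cannot both
be positive, for then
\[
(s-\alpha)(s-\delta)\le\beta q(s-\delta)\le\beta\gamma .
\]
So both are negative, which means that $\lambda\in\hat\Omega_{i,j}$.
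\end{proof}

The corrected set still lies inside all three earlier sets.

\begin{thm}\label{t:comp}
For every $\A\in\R^{[m,n]}$,
\[
\Omega(\A)\subseteq\Omega^*(\A)\subseteq\Psi(\A)\subseteq\Lc(\A)\subseteq\K(\A).
\]
\end{thm}

\begin{proof}
The first inclusion is clear from the definitions, and the last two are part of
Theorem \ref{t:psi}. For the second, let $z\in\Omega^*_{i,j}$ and $s=|z|$. If
$z\in\hat\Omega_{i,j}$, then $(s-\alpha)s\le0$. Otherwise
$z\in\tilde\Omega_{i,j}$ and $s-\alpha\le\beta$, so
\begin{equation}\label{identity}
(s-\alpha)s=(s-\alpha)(s-\delta)+(s-\alpha)\delta
\le\beta\gamma+\beta\delta=\beta R_j .
\end{equation}
Thus $\Omega^*_{i,j}\subseteq\Psi_{i,j}$.
\end{proof}

\begin{remark}
Read for one $j$ at a time, the argument of \cite{zhao} also leads to Theorem
\ref{t:main}. Like that of \cite{zhao2}, it multiplies two inequalities and
cancels a product of two coordinates. It must therefore treat a vanishing
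coordinate separately, and it has four branches. Substituting one inequality
into the other needs no cancellation and removes these branches. Similarly,
\eqref{identity} replaces the nested case analysis in the proof of
\cite[Theorem 5]{zhao}, together with the lemma on ratios quoted there.
\end{remark}

\begin{remark}
Theorem \ref{t:main} gives the conclusion of Assertion Z in two situations. If
$n=2$, each intersection over $j$ has one term, so $\Omega(\A)=\Omega^*(\A)$.
For any $n$, a $Z$-eigenvalue with $|\lambda|\ge\max_j r_j^{\Delta_j}$ lies in
no $\hat\Omega_{i,j}$, and hence lies in $\Omega(\A)$.
\end{remark}

We now show that the correction is necessary. By the distributive law,
$\Omega^*(\A)$ is the union of the sets
\[
E_{i,S}=\bigcap_{j\in S}\hat\Omega_{i,j}\ \cap
\bigcap_{j\notin S\cup\{i\}}(\tilde\Omega_{i,j}\cap\K_i),
\qquad i\in N,\quad S\subseteq N\setminus\{i\}.
\]
The set $\Omega(\A)$ keeps only the terms with $S=\emptyset$ or
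$S=N\setminus\{i\}$. Part (ii) below says that, for $m\ge3$, every one of the
omitted terms has to be restored.

\begin{thm}\label{t:false}
Let $n\ge3$.
\begin{enumerate}
\item[\rm(i)] For every $m\ge2$ there is a symmetric nonnegative
$\A\in\R^{[m,n]}$ with $\sigma(\A)\not\subseteq\Omega(\A)$.
\item[\rm(ii)] Let $m\ge3$, $i\in N$ and
$\emptyset\ne S\subsetneq N\setminus\{i\}$. There is a nonnegative
$\A\in\R^{[m,n]}$ with a $Z$-eigenvalue that lies in $E_{i,S}$ and in no other
term $E_{i',S'}$.
\end{enumerate}
\end{thm}

\begin{proof}
(i) For $m\ge3$, let the only nonzero entries be
$a_{1\cdots1}=a_{2\cdots2}=1$. The vector $(1,1,0,\dots,0)^T/\sqrt2$ gives the
$Z$-eigenvalue $\lambda=2^{1-m/2}\in(0,1)$. For $i\ge3$ we have $R_i=0$, so
$\lambda$ lies neither in $\K_i$ nor in any $\hat\Omega_{i,j}$. For
$i\in\{1,2\}$, the set $\hat\Omega_{i,3}$ is empty, and
$\tilde\Omega_{i,3-i}=\{z:(|z|-1)^2\le0\}$ does not contain $\lambda$. Hence
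$\lambda\notin\Omega(\A)$.

For $m=2$, take the block diagonal matrix
\[
\A=\begin{pmatrix}0&2\\2&3\end{pmatrix}\oplus2I_{n-2}.
\]
It has the eigenvalue $-1$, with eigenvector $(2,-1,0,\dots,0)^T/\sqrt5$. The
pair $(1,2)$ has $\alpha=0$ and the pairs $(i,1)$ have $\delta=0$, so
$\bigcap_{j\ne i}\hat\Omega_{i,j}$ is empty for every $i$. The pairs $(1,3)$,
$(2,3)$ and $(i,2)$ with $i\ge3$ have $\beta=0$ and $\alpha,\delta\ge2$, so
$(1-\alpha)(1-\delta)>0=\beta\gamma$. Thus
$-1\notin\bigcap_{j\ne i}\tilde\Omega_{i,j}$ for every $i$, and
$-1\notin\Omega(\A)$.

(ii) Choose $k\in N\setminus(S\cup\{i\})$ and let the only nonzero entries be
\[
a_{ii\cdots i}=a_{ik\cdots k}=1,\qquad a_{jjk\cdots k}=2\quad(j\in S).
\]
The index $k$ does occur in the last entries, since $m\ge3$. The $i$th
coordinate vector gives the $Z$-eigenvalue $1$. Suppose that $1\in E_{i',S'}$.
If $i'\notin S\cup\{i\}$, then $E_{i',S'}\subseteq\K_{i'}=\{0\}$. If $i'\in S$,
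the pair $(i',k)$ has $\alpha=\gamma=\delta=0$, so
$E_{i',S'}\subseteq\Omega^*_{i',k}=\{0\}$. Hence $i'=i$. For $j\in S$, the pair
$(i,j)$ has $\alpha=\delta=2$ and $\beta=0$, so $1\notin\tilde\Omega_{i,j}$. For
$j\notin S\cup\{i\}$ it has $\delta=0$, so $1\notin\hat\Omega_{i,j}$. Hence
$S'=S$. Finally, some term contains $1$ by Theorem \ref{t:main}.
\end{proof}

\section{An upper bound for the $Z$-spectral radius of real tensors}

For nonnegative tensors that are weakly symmetric (a class containing the
symmetric ones), \cite[Theorem 6]{zhao} deduces from Assertion Z the bound
$\varrho(\A)\le\Omega_{\max}=\max\{\hat\Omega_{\max},\tilde\Omega_{\max}\}$.
Here
\[
\hat\Omega_{\max}=\max_{i\in N}\min_{j\ne i}
\min\{r_i^{\overline\Delta_j},r_j^{\Delta_j}\},\qquad
\tilde\Omega_{\max}=\max_{i\in N}\min_{j\ne i}\min\{R_i,\bar\Omega_{i,j}\},
\]
and, in the abbreviations for the pair $(i,j)$,
\[
\bar\Omega_{i,j}=\tfrac12\Big(\alpha+\delta+
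\sqrt{(\alpha-\delta)^2+4\beta\gamma}\Big).
\]
The next theorem recovers this bound, with neither symmetry nor nonnegativity
assumed.

\begin{thm}\label{t:disc}
For every $\A\in\R^{[m,n]}$ we have $\Omega_{\max}=\tilde\Omega_{\max}$ and
\[
\Omega^*(\A)=\{z\in\Cx:|z|\le\Omega_{\max}\}.
\]
In particular, $\varrho(\A)\le\Omega_{\max}$ whenever $\sigma(\A)\ne\emptyset$.
\end{thm}

\begin{proof}
The quadratic $(s-\alpha)(s-\delta)-\beta\gamma$ is nonpositive at $s=\alpha$
and at $s=\delta$. So $\alpha$ and $\delta$ lie between its real roots
$\mu\le\bar\Omega_{i,j}$. Now $\tilde\Omega_{i,j}$ is given by
$\mu\le|z|\le\bar\Omega_{i,j}$, and $\hat\Omega_{i,j}$ by
$|z|<\min\{\alpha,\delta\}$. Their union is therefore the disc
$|z|\le\bar\Omega_{i,j}$. Since $\hat\Omega_{i,j}\subseteq\K_i$,
\[
\Omega^*_{i,j}=(\hat\Omega_{i,j}\cup\tilde\Omega_{i,j})\cap\K_i
=\big\{z\in\Cx:|z|\le\min\{R_i,\bar\Omega_{i,j}\}\big\}.
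\]
Intersecting over $j$ and taking the union over $i$ gives the disc of radius
$\tilde\Omega_{\max}$. Also
$\min\{\alpha,\delta\}\le\min\{R_i,\bar\Omega_{i,j}\}$, so
$\hat\Omega_{\max}\le\tilde\Omega_{\max}$. The last claim follows from Theorem
\ref{t:main}.
\end{proof}

\begin{remark}\label{r:radii}
For $u,v\ge0$, the inequality $(|z|-u)|z|\le v$ describes the disc of radius
$\frac12(u+\sqrt{u^2+4v})$ about $0$. Hence $\Psi(\A)$, $\Lc(\A)$ and $\K(\A)$
are also discs about $0$. By Theorems \ref{t:comp} and \ref{t:disc},
$\Omega_{\max}$ and their three radii form a nondecreasing sequence. For
nonnegative $\A$ this is the chain of inequalities in \cite[Theorem 7]{zhao}.
\end{remark}

The proof of the bound in \cite{zhao} uses $\varrho(\A)\in\Omega(\A)$. We close
with an example in which even this special case of Assertion Z fails.

\begin{example}
Let $\A\in\R^{[3,4]}$ be the symmetric nonnegative tensor whose nonzero entries
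are
\[
a_{112}=a_{121}=a_{211}=a_{334}=a_{343}=a_{433}=1 .
\]
A unit solution of \eqref{eig} has $\lambda=3x_1^2x_2+3x_3^2x_4$. The
arithmetic-geometric mean inequality gives
$3u^2|v|\le\frac{2}{\sqrt3}(u^2+v^2)^{3/2}$, so $|\lambda|\le2/\sqrt3$. The
eigenvector $(\sqrt{2/3},\sqrt{1/3},0,0)^T$ attains this value, and thus
$\varrho(\A)=2/\sqrt3$.

Since $r_2^{\Delta_2}=r_4^{\Delta_4}=0$, the set
$\bigcap_{j\ne i}\hat\Omega_{i,j}$ is empty for every $i$. Moreover
$R_2=R_4=1<\varrho(\A)$, and
$\tilde\Omega_{1,3}=\tilde\Omega_{3,1}=\{z:|z|=2\}$. Therefore
$\varrho(\A)\notin\Omega(\A)$. On the other hand $\Omega_{\max}=\sqrt2$, so
$\varrho(\A)\in\Omega^*(\A)$, as it must be.
\end{example}

\section{Conclusion}

The set $\Omega(\A)$ of \cite{zhao} contains all $Z$-eigenvalues when $n=2$, and
can miss some when $n\ge3$. The corrected set $\Omega^*(\A)$ contains them for
every real tensor, and the proof is one substitution between two row estimates.
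This set lies inside the sets $\Psi(\A)$, $\Lc(\A)$ and $\K(\A)$ of
\cite{zhaoJIA,wzc}. It is the disc of radius $\Omega_{\max}$, so the correction
leaves the spectral radius bound of \cite{zhao} unchanged.

\end{document}
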